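# A Square-Root Safeguard for an Inertial Viscosity Method with Momentum up to One, and Acceleration of Its Forward–Backward Form

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hanjing, Bussaban and Suantai proved strong convergence of an inertial viscosity method for nonexpansive operators on a Hilbert space that have a common fixed point and satisfy condition (Z). They cut off the inertial step at a length $\tau_k=o(\alpha_k)$, where $\alpha_k$ is the viscosity weight. We prove strong convergence of the same method under a weaker condition. For $\alpha_k=\alpha_1k^{-p}$ with $0<p\le1$ and momentum bounds $\mu_k\le1$, including those of FISTA, it reads $\tau_k=o(\sqrt{\alpha_k})$. For these weights and nonincreasing $\tau_k$, the new condition is necessary if $\liminf\mu_k>1/3$, and the original one is necessary if $\liminf\mu_k>1$. In the forward–backward case, with FISTA-type momentum, step sizes at most $1/L$ and slowly changing parameters, the larger safeguard also permits summable weights. A suitable choice gives strong convergence for every contraction together with the objective rate $o(k^{-2}\log k)$. Under the original hypotheses, no rate $O(k^{-p})$ with $p>1$ holds for all problems.

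**Keywords:** Hilbert space; common fixed points; viscosity approximation; inertial safeguard; forward–backward algorithm; convergence rate

**MSC:** 47H10; 47J25; 65K05; 90C25

## 1. Introduction

In image restoration, an image $x$ is to be recovered from a blurred and noisy observation $u\approx Bx$. A standard model is the LASSO [1],

$$\min_x\ \|Bx-u\|_2^2+\varrho\|x\|_1,\qquad \varrho>0. \tag{1}$$

It is an instance of the problem

$$\min_{x\in\mathcal H}\ F(x):=\phi_1(x)+\phi_2(x), \tag{2}$$

where $\mathcal H$ is a real Hilbert space, $\phi_1$ is convex with an $L$-Lipschitz gradient, and $\phi_2$ is proper, convex and lower semicontinuous. The solutions of (2) are the fixed points of the forward–backward operator $prox_{c\phi_2}(I-c\nabla\phi_1)$ [2]. Building on Nesterov [3], Beck and Teboulle [4] combined this operator with the momentum coefficients

$$\mu_k=\frac{t_k-1}{t_{k+1}},\qquad t_1=1,\qquad t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2. \tag{3}$$

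Their method, FISTA, has objective rate $O(k^{-2})$, but its iterates need not converge strongly [5].

Strong convergence can be obtained with Halpern's anchoring [6] or Moudafi's viscosity method [7], $x_{k+1}=\alpha_kg(x_k)+(1-\alpha_k)Tx_k$, where $g$ is a contraction. Takahashi [8] treated sequences of operators $\{T_k\}$, and Maingé [9] combined regularization with inertia. Hanjing, Bussaban and Suantai [10] proposed a three-stage viscosity method, recalled below as Algorithm 1. Each of its steps starts from

$$w_k=x_k+\theta_k(x_k-x_{k-1}),\qquad \theta_k=\min\Big\{\mu_k,\frac{\tau_k}{\|x_k-x_{k-1}\|}\Big\}.$$

Their main result [10, Theorem 5] gives strong convergence when $\alpha_k\to0$, $\sum\alpha_k=\infty$ and

$$\tau_k/\alpha_k\to0. \tag{4}$$

Condition (4) is the usual safeguard for inertial viscosity methods; see also [11]. It makes the inertial step negligible compared with the viscosity weight. A different approach goes back to Alvarez and Attouch [12]. They expanded the squared distance to a solution so that the inertial error is quadratic, and proved weak convergence for momentum bounded away from one. Along these lines the safeguard can be removed if the momentum is suitably restricted [13,14]. These restrictions exclude (3) for a fixed relaxation of a general nonexpansive operator.

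For problem (2), Sabach and Shtern [15] obtained the objective rate $O(1/k)$ for a viscosity method. Faster rates are known when the selection term comes from a convex function [16]. For Tikhonov regularization, strong convergence together with the rate $O(k^{-2})$ was proved recently [17,18].

We keep the algorithm of [10] unchanged and prove the following.

1. Condition (4) can be replaced by two weaker conditions (Theorem 5). For $\alpha_k=\alpha_1k^{-p}$, $0<p\le1$, and arbitrary $\mu_k\in[0,1]$, they reduce to $\tau_k^2/\alpha_k\to0$. The inertial step may thus be much longer than $\alpha_k$, and the undamped choice $\mu_k\equiv1$ is allowed. We know of no earlier result of this kind for general nonexpansive operators.
2. For these weights and nonincreasing $\tau_k$, we determine the admissible safeguards exactly in two regimes: $\liminf\mu_k>1/3$ with $\mu_k\le1$, and $\liminf\mu_k>1$ (Theorem 7).
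3. With FISTA-type momentum, step sizes at most $1/L$ and suitable parameters, the forward–backward form converges strongly with objective rate $o(\alpha_k)$, and $\alpha_k$ may be of order $k^{-2}\log k$ (Theorem 9). This is slightly slower than the rate in [17,18], but the contraction is arbitrary and need not be a gradient. Such a rate is impossible in general under the hypotheses of [10] (Proposition 10).

We use the expansion of [12], but we have no friction with which to absorb the inertia. Instead, we estimate a braking distance. An outward speed $\tau$ that decreases by about $\alpha$ per step carries the iterate a distance of about $\tau^2/\alpha$.

Section 2 collects the tools. Section 3 contains the main results, Section 4 specializes them to the two models considered in [10], and Section 5 concludes.

## 2. Preliminaries

We use the following notation:

- $\to$ and $\rightharpoonup$ stand for strong and weak convergence;
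- $Fix(T)$ is the fixed point set of $T$;
- $P_C$ is the metric projection onto a nonempty closed convex set $C$, so that $\langle a-P_Ca,b-P_Ca\rangle\le0$ for all $b\in C$;
- $t_+=\max\{t,0\}$.

Let $\{T_k\}$ be nonexpansive operators with $\Gamma:=\bigcap_kFix(T_k)\ne\emptyset$. They satisfy *condition (Z)* [19] if all weak cluster points of any bounded sequence $\{u_k\}$ with $u_k-T_ku_k\to0$ lie in $\Gamma$. The same implication then holds along any subsequence of $\{T_k\}$, because the missing terms can be filled in with a point of $\Gamma$.

**Lemma 1** ([20]). *For $a,b\in\mathcal H$ and $t\in\mathbb R$,*

$$\|ta+(1-t)b\|^2=t\|a\|^2+(1-t)\|b\|^2-t(1-t)\|a-b\|^2.$$

An operator $N$ is *firmly nonexpansive* if $\|Na-Nb\|^2\le\langle Na-Nb,a-b\rangle$ for all $a,b$. Equivalently, $Na-Nb$ lies in the closed ball having the segment $[0,a-b]$ as a diameter.

**Lemma 2** ([4,20]). *In problem (2), let $c>0$ and $T=prox_{c\phi_2}(I-c\nabla\phi_1)$. Then $prox_{c\phi_2}$ is firmly nonexpansive and $Fix(T)=Argmin\,F$. If $c\le2/L$, then $T$ is nonexpansive. If $c\le1/L$, then $I-c\nabla\phi_1$ is firmly nonexpansive and*

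$$\|Tx-u\|^2\le\|x-u\|^2-2c\,(F(Tx)-F(u)),\qquad x\in\mathcal H,\ u\in\operatorname{dom}F. \tag{5}$$

For positive sequences $\{\alpha_k\}$ and $\{\tau_k\}$, define

$$\omega_k:=\sup_{n\ge1}\frac{\min\{\tau_k,\,n\tau_k^2\}}{\alpha_k+\dots+\alpha_{k+n-1}}. \tag{6}$$

Note that $0<\omega_k\le\tau_k/\alpha_k$. The next lemma is the estimate of the braking distance.

**Lemma 3.** *If $a>0$ and $0\le t\le a/\omega_k$, then*

$$\sum_{n\ge1}\big(\tau_kt-a(\alpha_k+\dots+\alpha_{k+n-1})\big)_+\le\frac{\omega_kt^2}{2a}.$$

**Proof.** By (6), the $n$th term vanishes if $n\tau_k\ge1$. Otherwise it is at most $(\tau_kt-an\tau_k^2/\omega_k)_+$. Hence the sum is at most $\int_0^\infty(\tau_kt-as\tau_k^2/\omega_k)_+\,ds=\omega_kt^2/(2a)$. $\square$

## 3. Main Results

Throughout this section we assume that:

- $g:\mathcal H\to\mathcal H$ is a contraction with constant $\eta\in(0,1)$;
- the operators $T_k:\mathcal H\to\mathcal H$ are nonexpansive;
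- $\Gamma=\bigcap_kFix(T_k)\neq\emptyset$, and $\{T_k\}$ satisfies condition (Z).

We write $a^*$ for the unique point with $a^*=P_\Gamma g(a^*)$.

---

**Algorithm 1** (AVFPM [10]).

**Initialization:** Choose $x_0,x_1\in\mathcal H$, numbers $\tau_k>0$, a bounded sequence $\mu_k\ge0$, and $\alpha_k,\lambda_k\in(0,1)$, $\beta_k,\gamma_k,\sigma_k\in[0,1]$ such that

$$\alpha_k\to0,\qquad\alpha_k+\beta_k+\gamma_k=1,\qquad\kappa_0:=\inf_k\,(\beta_k+\gamma_k\sigma_k)\lambda_k(1-\lambda_k)>0.$$

**Step 1.** Put $\Delta_k=x_k-x_{k-1}$. Let $\theta_k=\min\{\mu_k,\tau_k/\|\Delta_k\|\}$ if $\Delta_k\ne0$, and $\theta_k=\mu_k$ otherwise.

**Step 2.** Compute

$$\begin{cases}w_k=x_k+\theta_k\Delta_k,\\ z_k=(1-\lambda_k)w_k+\lambda_kT_kw_k,\\ y_k=(1-\sigma_k)T_kw_k+\sigma_kT_kz_k,\\ x_{k+1}=\alpha_kg(w_k)+\beta_kT_kz_k+\gamma_kT_ky_k.\end{cases}$$

Increase $k$ by one and go to Step 1.

---

All parameters admitted in [10] satisfy these requirements. For any $w\in\mathcal H$, form $z$ and $y$ from $w$ as in Step 2, and set

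$$U_kw:=\frac{\beta_kT_kz+\gamma_kT_ky}{1-\alpha_k}.$$

Then $x_{k+1}=\alpha_kg(w_k)+(1-\alpha_k)U_kw_k$.

**Lemma 4.** *The operator $U_k$ is nonexpansive. For $w\in\mathcal H$ and $u\in\Gamma$,*

$$\|U_kw-w\|\le3\|T_kw-w\|,\qquad\|U_kw-u\|^2\le\|w-u\|^2-\kappa_0\|T_kw-w\|^2.$$

*If $T_k$ is a metric projection, then $U_k=T_k$.*

**Proof.** Compositions and convex combinations preserve nonexpansiveness. Put $r=\|T_kw-w\|$. The distances from $w$ to $z$, $T_kz$, $y$ and $T_ky$ are at most $r$, $2r$, $2r$ and $3r$, respectively. This gives the first inequality.

By Lemma 1, $\|z-u\|^2\le\|w-u\|^2-\lambda_k(1-\lambda_k)r^2$, and hence $\|y-u\|^2\le\|w-u\|^2-\sigma_k\lambda_k(1-\lambda_k)r^2$. The second inequality follows by convexity of $\|\cdot\|^2$.

A metric projection $T_k$ is constant on the segment $[w,T_kw]$. In that case $T_kz=y=T_ky=T_kw$. $\square$

**Theorem 5.** *Let $\{x_k\}$ be generated by Algorithm 1, and suppose that*

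$$\text{(C1)}\quad(\mu_k-1)_+\,\tau_k/\alpha_k\to0,\qquad\qquad\text{(C2)}\quad\omega_k\to0.$$

*Then $\|x_k-a^*\|$ has a finite limit. If also $\sum\alpha_k=\infty$, then $x_k\to a^*$.*

**Proof.** After a translation, we may assume that $a^*=0$. Put $v=g(0)$ and $h_k=\|x_k\|^2$. Then $\langle v,u\rangle\le0$ for $u\in\Gamma$, and

$$\|x_{k+1}\|\le\|x_k\|+\tau_k+\alpha_k\|v\|. \tag{7}$$

Taking $n=1$ in (6) shows that $\tau_k\to0$ and $\tau_k^2=o(\alpha_k)$.

Let $\hat\theta_k=\min\{\theta_k,1\}$ and $\hat w_k=x_k+\hat\theta_k\Delta_k$. By (C1), $\|w_k-\hat w_k\|\le(\mu_k-1)_+\tau_k=o(\alpha_k)$. Therefore

$$x_{k+1}=U_k\hat w_k+\alpha_kb_k,\qquad\|b_k-(g(\hat w_k)-U_k\hat w_k)\|\to0. \tag{8}$$

Put $f_k=\|x_{k+1}-\hat w_k\|$, $\nu=(1-\eta)/2$ and $\kappa=\kappa_0/36$.

*Claim 1. For every $\varepsilon>0$ and all sufficiently large $k$ with $\|\hat w_k\|\ge\varepsilon$,*

$$h_{k+1}\le(1-\nu\alpha_k)\|\hat w_k\|^2-\kappa f_k^2. \tag{9}$$

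Here $C$ denotes constants that may depend on $\varepsilon$, but not on $k$. First, there is $C$ such that, for all large $k$,

$$\langle v,w\rangle\le\nu\|w\|^2+C\|w-T_kw\|\,\|w\|\qquad\text{whenever }\|w\|\ge\varepsilon. \tag{10}$$

Otherwise there are $k_j\uparrow\infty$ and points $u_j$ with $\|u_j\|\ge\varepsilon$ that violate (10) with $C=j$. Then $\nu\|u_j\|+j\|u_j-T_{k_j}u_j\|\le\|v\|$. By condition (Z), $\{u_j\}$ has a weak cluster point $u\in\Gamma$. It satisfies $\langle v,u\rangle\ge\nu\varepsilon^2$, which is impossible.

Now let $w=\hat w_k$ and $r=\|w-T_kw\|$, with $\|w\|\ge\varepsilon$. We have $\|b_k\|\le C\|w\|$ and $\langle g(w)-w,w\rangle\le-2\nu\|w\|^2+\langle v,w\rangle$. Thus (8), (10) and Lemma 4 give

$$\langle b_k,U_kw\rangle\le-(\nu-o(1))\|w\|^2+Cr\|w\|.$$

Expanding the square in (8), and using Lemma 4 and Young's inequality, we get

$$h_{k+1}\le\big(1-(2\nu-o(1))\alpha_k\big)\|w\|^2-\tfrac12\kappa_0r^2.$$

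Since $f_k^2\le18r^2+C\alpha_k^2\|w\|^2$, this proves (9).

*Claim 2. Given $\varepsilon>0$ and $\delta\in(0,1)$, there is $K$ with the following property. If $R\ge\varepsilon$, $K\le k\le m$, and $R\le\|x_j\|\le2R$ for $k\le j\le m$, then*

$$h_{m+1}\le h_k+\delta R^2-2a\sum_{j=k}^m\alpha_j,\qquad\text{where }a=\nu R^2/16. \tag{11}$$

Choose $K$ so that, for all $j\ge K$, Claim 1 applies with $\varepsilon/2$, and

$$\tau_j\le R/2,\qquad8\tau_j^2\le a\alpha_j,\qquad48R\,\omega_j\le a,\qquad32\,\omega_j\le a\min\{\delta,\kappa\}. \tag{12}$$

It suffices to arrange (12) for $R=\varepsilon$, since it then holds for every larger $R$.

Let $k\le j\le m$. Then $R/2\le\|\hat w_j\|\le3R$. By (9), $\|x_{j+1}\|\le\|\hat w_j\|$, so $f_j\le6R$. Define

$$Q_j=\|\hat w_j\|^2-h_j,\qquad q_j=(Q_j-2a\alpha_j)_+.$$

From (9),

$$h_{j+1}-h_j\le Q_j-4a\alpha_j-\kappa f_j^2\le q_j-2a\alpha_j-\kappa f_j^2. \tag{13}$$

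Write $\theta=\hat\theta_{j+1}\in[0,1]$. Lemma 1 gives

$$Q_{j+1}=\theta(h_{j+1}-h_j)+\theta(1+\theta)\|\Delta_{j+1}\|^2. \tag{14}$$

We have $\theta\|\Delta_{j+1}\|\le\tau_{j+1}$ and $\|\Delta_{j+1}\|\le\tau_j+f_j$. We combine (13) and (14) in three cases.

- If $\theta\ge1/2$, the last term of (14) is at most $3\tau_{j+1}^2$. Hence $Q_{j+1}\le q_j+a\alpha_{j+1}$.
- If $\theta<1/2$ and $f_j\le\tau_j$, that term is at most $8\theta\tau_j^2\le\theta a\alpha_j$. Hence $Q_{j+1}\le q_j$.
- If $\theta<1/2$ and $f_j>\tau_j$, that term is at most $4\tau_{j+1}f_j$. Hence $Q_{j+1}\le q_j/2+4\tau_{j+1}f_j$.

In all three cases,

$$q_{j+1}\le\big(\max\{q_j,\,8\tau_{j+1}f_j\}-a\alpha_{j+1}\big)_+.$$

Also $Q_k\le2\langle\hat w_k,\hat w_k-x_k\rangle\le6R\tau_k$. Put $r_k=6R$, and $r_i=8f_{i-1}$ for $k<i\le m$. Induction on $j$ gives

$$q_j\le\max_{k\le i\le j}\big(\tau_ir_i-a(\alpha_i+\dots+\alpha_j)\big)_+.$$

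Bound the maximum by the sum over $i$, and then sum over $j$. Since $r_i\le48R\le a/\omega_i$, Lemma 3 and (12) yield

$$\sum_{j=k}^mq_j\le\sum_{i=k}^m\frac{\omega_ir_i^2}{2a}\le\delta R^2+\kappa\sum_{j=k}^mf_j^2.$$

Summing (13) now proves (11).

*Conclusion.* Fix $\varepsilon$ and $\delta$. By (7), we can enlarge $K$ so that, for $j\ge K$ and $R\ge\varepsilon$, the inequality $\|x_j\|\le R$ implies $h_{j+1}\le(1+\delta)R^2$.

Take $k\ge K$ and $R=\max\{\varepsilon,\|x_k\|\}$. Every maximal run of indices $j>k$ with $\|x_j\|>R$ begins with $h_j\le(1+\delta)R^2$. By Claim 2 and induction, $h_j\le(1+2\delta)R^2<4R^2$ throughout the run. Thus

$$\sup_{j\ge k}h_j\le(1+2\delta)\max\{\varepsilon^2,h_k\},\qquad k\ge K.$$

So $\{h_k\}$ is bounded, and $\limsup h_k\le(1+2\delta)\max\{\varepsilon^2,\liminf h_k\}$. Letting $\varepsilon,\delta\to0$ shows that $\rho=\lim\|x_k\|$ exists.

If $\rho>0$, Claim 2 applies with $R=\varepsilon=2\rho/3$ to all large $k\le m$. Letting $m\to\infty$ in (11) gives $\sum\alpha_j<\infty$. Hence $\rho=0$ when $\sum\alpha_j=\infty$. $\square$

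**Remark 6.** Condition (4) implies (C1) and (C2), so Theorem 5 contains [10, Theorem 5] with no additional assumption. If $\alpha_k=\alpha_1k^{-p}$ with $0<p\le1$, then treating $n\le k$ and $n>k$ separately in (6) gives

$$\omega_k\le\max\{2\tau_k^2/\alpha_k,\ 2\tau_k/\alpha_1\}.$$

For these weights, (C2) is therefore equivalent to $\tau_k^2/\alpha_k\to0$.

We next show that this cannot be improved. Call a choice of parameters *universally convergent* if Algorithm 1 gives $x_k\to a^*$ for all starting points and all $\mathcal H$, $g$ and $\{T_k\}$ satisfying the standing assumptions. The idea of steering projections along a weakly null curve comes from Hundal [21]. The number $1/3$ is the familiar inertial bound of [12].

**Theorem 7.** *In Algorithm 1, let $\alpha_k=\alpha_1k^{-p}$ with $0<p\le1$, and let $\{\tau_k\}$ be nonincreasing.*

*(i) If $\liminf\mu_k>1/3$ and $\mu_k\le1$ for all $k$, the parameters are universally convergent if and only if $\tau_k^2/\alpha_k\to0$.*

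*(ii) If $\liminf\mu_k>1$, they are universally convergent if and only if $\tau_k/\alpha_k\to0$.*

**Proof.** Sufficiency follows from Theorem 5 and Remark 6. Suppose that the stated condition fails. Then there are $\zeta>0$ and infinitely many $N$ such that $\tau_N\ge\zeta\sqrt{\alpha_N}$ in case (i), or $\tau_N\ge\zeta\alpha_N$ in case (ii).

*The operators.* In $\mathcal H=L^2(\mathbb R)$, let $\xi(t)$ be the function $s\mapsto(2/\pi)^{1/4}e^{-(s-t)^2}$. Then

$$\langle\xi(t),\xi(t')\rangle=e^{-(t-t')^2/2},\qquad\|\xi(t)-\xi(t')\|\le|t-t'|,\qquad\xi(t)\rightharpoonup0\quad(t\to\infty).$$

Let $g\equiv\xi(0)$. For numbers $\rho_k,t_k\ge0$ chosen below, let $T_k$ be the projection onto the segment from $0$ to $\rho_{k+1}\xi(t_{k+1})/(1-\alpha_k)$. By Lemma 4,

$$x_{k+1}=\alpha_k\xi(0)+\rho_{k+1}\xi(t_{k+1}), \tag{15}$$

provided that $\rho_{k+1}=0$ or

$$(1-\alpha_k)\langle w_k,\xi(t_{k+1})\rangle\ge\rho_{k+1}. \tag{16}$$

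We shall verify (15) by induction. If it holds at the two preceding steps and $k$ is large, then

$$w_k=\alpha_k'\xi(0)+(1+\theta_k)\rho_k\xi(t_k)-\theta_k\rho_{k-1}\xi(t_{k-1}), \tag{17}$$

where $\alpha_k'=\alpha_{k-1}+\theta_k(\alpha_{k-1}-\alpha_{k-2})\ge\alpha_k/2$.

*Choice of $\rho_k$ and $t_k$.* Fix $\mu<\liminf\mu_k$ with $\mu>1/3$ in case (i) and $\mu>1$ in case (ii). Choose $\delta\in(0,1/2)$ so small that $3\delta\sup_k\mu_k\le\zeta$ and:

- in case (i), $(1+\mu)e^{-\ell^2/2}-\mu e^{-2\ell^2}\ge1+3\delta\ell^2$ for $0\le\ell\le\delta$;
- in case (ii), $\mu\ge(1+\delta)^2$.

The first requirement can be met because its left side equals $1+\frac12(3\mu-1)\ell^2+O(\ell^4)$. Put $\rho^*=\alpha_1\delta^3/8$.

Select a rapidly increasing sequence $N_j$ from the indices $N$ above. For each $j$, write $N=N_j$, $n=\lceil N/2\rceil$ and $\alpha=\alpha_N$. We may assume that $\alpha\le\rho^*$ and $N-n\ge\alpha_1/(3\alpha)$, and that

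$$\alpha\le\alpha_k\le2\alpha,\qquad\tau_k\ge\tau_N,\qquad\mu_k\ge\mu\qquad(n\le k\le N).$$

Set $\rho_{n+1}=\alpha^2$ and $t_{n+1}=j$. As long as $\rho_k<\rho^*$, continue by the rules

$$\begin{aligned}&\text{(i)}&&\ell_k=\delta\min\{1,\sqrt\alpha/\rho_k\},\quad t_{k+1}=t_k+\ell_k,\quad\rho_{k+1}=\rho_k(1+\delta\ell_k^2);\\&\text{(ii)}&&t_{k+1}=t_k,\quad\rho_{k+1}=\rho_k+\delta\min\{\rho_k,\alpha\}.\end{aligned}$$

Let $Z_k=\rho_k^2$ in case (i) and $Z_k=\rho_k$ in case (ii). Then $Z_{k+1}\ge Z_k+\delta^3\min\{Z_k,\alpha\}$. So $\rho_k$ reaches $\rho^*$ within $O(\log(1/\alpha))+\alpha_1/(8\alpha)$ steps, hence before time $N$ if $N$ is large. Outside these runs, set $\rho_k=t_k=0$.

*Verification of (16).* For $k=n,n+1$, formula (17) gives $\langle w_k,\xi(t_{k+1})\rangle\ge\frac12\alpha e^{-(j+1)^2/2}$, while $\rho_{k+1}\le2\alpha^2$. Thus (16) holds if $N_j$ is large enough.

At the later steps of the run, $|\alpha_{k-1}-\alpha_{k-2}|=o(\alpha)$ and (15) give $\|\Delta_k\|\le3\delta\sqrt\alpha$ in case (i) and $\|\Delta_k\|\le2\delta\alpha$ in case (ii). Hence $\theta_k=\mu_k\ge\mu$.

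In case (i), we have $\rho_{k-1}\le\rho_k$ and $\ell_{k-1}\ge\ell_k$. By (17),

$$\langle w_k,\xi(t_{k+1})\rangle\ge\rho_k\big[(1+\mu)e^{-\ell_k^2/2}-\mu e^{-2\ell_k^2}\big]\ge\rho_k(1+3\delta\ell_k^2).$$

Since $2\alpha\le\delta\ell_k^2\le1/3$, we have $(1-2\alpha)(1+3\delta\ell_k^2)\ge1+\delta\ell_k^2$. This proves (16).

In case (ii), we have $\rho_{k+1}-\rho_k\le(1+\delta)(\rho_k-\rho_{k-1})$. By (17),

$$\langle w_k,\xi(t_{k+1})\rangle\ge\rho_k+\mu(\rho_k-\rho_{k-1})\ge\rho_{k+1}+\delta^2\min\{\rho_k,\alpha\}\ge(1+4\alpha)\rho_{k+1}.$$

The last step uses $\delta^2\ge8\max\{\rho_k,\alpha\}$ and $\rho_{k+1}\le2\rho_k$. Again (16) follows.

Finally, $\Gamma=\{0\}$. The numbers $\rho_k$ are bounded and $t_k\ge j$ on the $j$th run, so $T_ku_k\rightharpoonup0$ for every sequence $\{u_k\}$. Hence condition (Z) holds. By (15), however, $\liminf\|x_k\|=0$ and $\limsup\|x_k\|\ge\rho^*$. $\square$

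We now turn to problem (2), and assume that $\Omega:=Argmin\,F\ne\emptyset$.

---

**Algorithm 2** (AVFBM [10]). Choose $c_k\in(0,2/L]$ with $\inf c_k>0$, and run Algorithm 1 with $T_k=prox_{c_k\phi_2}(I-c_k\nabla\phi_1)$.

---

The point $x_{k+1}$ may lie outside $\operatorname{dom}F$. We therefore measure the objective at $\bar x_k:=U_kw_k$, which requires no further evaluation of $T_k$. The next lemma shows that the three stages together behave like one forward–backward step.

**Lemma 8.** *Suppose that $c_k\le1/L$, and put*

$$m_k=\frac{\beta_k(1+\lambda_k)+\gamma_k(2+\sigma_k\lambda_k)}{1-\alpha_k}\in[1,3].$$

*Then, for $w\in\mathcal H$ and $u\in\operatorname{dom}F$,*

$$\|U_kw-u\|^2\le\|w-u\|^2-2c_km_k\big(F(U_kw)-F(u)\big).$$

**Proof.** Drop the index $k$, and divide $\beta,\gamma$ by $1-\alpha$ so that $\beta+\gamma=1$. Let $p_1=Tw$, $p_2=Tz$, $p_3=Ty$, and

$$F_i=2c(F(p_i)-F(u)),\qquad X=\lambda(1-\lambda)\|w-p_1\|^2,\qquad Y=\|p_1-p_2\|^2.$$

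We first show that

$$F_2-F_1\le X,\qquad F_3-F_2\le(1-\sigma)(F_1-F_2),\qquad F_3-F_2\le(1-\sigma)^2Y. \tag{18}$$

The second inequality follows from convexity and $F(Ty)\le F(y)$, which is a case of (5). The third follows from (5) at $x=y$ with comparison point $p_2$.

For the first, write $cF=\chi-\psi$, where $\chi=c\phi_2+\frac12\|\cdot\|^2$ and $\psi=\frac12\|\cdot\|^2-c\phi_1$ are convex. Put $N=\nabla\psi=I-c\nabla\phi_1$ and

$$D=p_2-p_1,\qquad A=Nz-Np_1,\qquad A'=Nw-Nz,\qquad t=(1-\lambda)/\lambda.$$

Since $Nz\in\partial\chi(p_2)$, convexity gives $F_2-F_1\le2\langle A,D\rangle$. Firm nonexpansiveness of the proximal map gives $\langle A',D\rangle\le-\|D\|^2$. Firm nonexpansiveness of $N$ places both $A$ and $tA'$ in the ball with diameter $[0,(1-\lambda)(w-p_1)]$. Therefore

$$\langle A,D\rangle\le\langle A-tA',D\rangle-t\|D\|^2\le\frac{\|A-tA'\|^2}{4t}\le\frac X4.$$

This proves (18).

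Put $b=\beta+\gamma\sigma$. Applying (5) and Lemma 1 at each stage gives $\|Uw-u\|^2\le\|w-u\|^2-S$, where

$$S=b(\lambda F_1+F_2+X)+\gamma\big[(1-\sigma)F_1+F_3+\sigma(1-\sigma)Y\big].$$

The coefficients of the $F_i$ add up to $m$, and $m-1=(\beta\lambda+\gamma)+\gamma\sigma\lambda$. Thus

$$\begin{aligned}S-m(\beta F_2+\gamma F_3)={}&\big(b\lambda+\gamma(1-\sigma)\big)(F_1-F_2)+bX-\gamma(\beta\lambda+\gamma)(F_3-F_2)\\&+\gamma\sigma\big[(1-\sigma)Y-\gamma\lambda(F_3-F_2)\big].\end{aligned}$$

The second line is nonnegative by the third inequality in (18). By the second inequality in (18), the first line is at least

$$\big[b\lambda+\beta\gamma(1-\sigma)(1-\lambda)\big](F_1-F_2)+bX.$$

The bracket lies in $[0,b]$, so this is nonnegative by the first inequality in (18). Convexity of $F$ now gives $S\ge2cm(F(Uw)-F(u))$. $\square$

**Theorem 9.** *Let $\{x_k\}$ be generated by Algorithm 2, and let $a^*=P_\Omega g(a^*)$.*

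*(i) If (C1) and (C2) hold and $\sum\alpha_k=\infty$, then $x_k\to a^*$.*

*(ii) Suppose instead that:*

- *$c_k\le1/L$, and the successive differences of $c_k,\lambda_k,\sigma_k,\beta_k$ are $O(1/k)$;*
- *$0\le1-\mu_k=O(1/k)$, as is the case for (3);*
- *$\alpha_{k+1}/\alpha_k$ and $\tau_{k+1}/\tau_k$ are $1+O(1/k)$;*
- *$k\tau_k\to\infty$, $\tau_k^2=o(\alpha_k)$ and $\alpha_k=O(\tau_k)$.*

*Then, whether or not $\sum\alpha_k$ is finite,*

$$x_k\to a^*,\qquad\bar x_k\to a^*,\qquad F(\bar x_k)-\min F=o(\alpha_k).$$

**Proof.** For any $u\in\mathcal H$, the vector $(u-T_ku)/c_k+\nabla\phi_1(T_ku)-\nabla\phi_1(u)$ belongs to $\partial F(T_ku)$. Its norm is at most $(1/c_k+L)\|u-T_ku\|$. The graph of $\partial F$ is sequentially closed in the weak–strong topology, so condition (Z) holds with $\Gamma=\Omega$. Theorem 5 gives (i).

In (ii), condition (C1) is trivial. Since $1/\tau_k=o(k)$, we have $\alpha_j\ge\alpha_k/2$ for $k\le j\le k+\lceil1/\tau_k\rceil$ and large $k$. Hence $\omega_k\le2\tau_k^2/\alpha_k\to0$. Translate so that $a^*=0$. By Theorem 5, $\rho=\lim\|x_k\|$ exists. In particular, the iterates are bounded and $x_{k+1}=\bar x_k+O(\alpha_k)$.

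Put $s_k=2c_km_k$. These numbers are bounded away from zero, and $s_k/s_{k-1}=1+O(1/k)$. Define

$$\Phi_k=F(\bar x_k)-\min F,\qquad d_k=(1-\theta_k^2)\|\Delta_k\|^2,\qquad D_k=\|x_{k+1}\|^2-\|x_k\|^2,$$

$$\pi_k=\frac{s_k\Phi_k+\|w_{k+1}-x_{k+1}\|^2}{\alpha_k}+2(1-\eta)\rho^2.$$

It suffices to prove that $\pi_k\to0$, since this gives both $\rho=0$ and $\Phi_k=o(\alpha_k)$.

*Three estimates.* Note that $\|\Delta_k\|\le\tau_k+\sqrt{d_k}$. Lemma 8 with $u=\bar x_{k-1}$, the bound $\alpha_k=O(\tau_k)$ and Young's inequality give

$$\begin{aligned}s_k(\Phi_k-\Phi_{k-1})&\le\|w_k-x_k\|^2-\|\Delta_{k+1}\|^2+O\big(\alpha_k\tau_k+\alpha_k\|\Delta_{k+1}\|\big)\\&\le\|w_k-x_k\|^2-\|w_{k+1}-x_{k+1}\|^2-\tfrac12d_{k+1}+O(\alpha_k\tau_k).\end{aligned}$$

Hence there is $C>0$ such that, for all large $k$,

$$\pi_k+\frac{d_{k+1}}{2\alpha_k}\le\Big(1+\frac Ck\Big)\pi_{k-1}+C\tau_k. \tag{19}$$

If $\theta_k<\mu_k$, then $\|\Delta_k\|\ge\tau_k$, and so $d_k\ge(1-\theta_k)\tau_k^2$. In every case, therefore,

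$$1-\theta_k\le d_k/\tau_k^2+O(1/k). \tag{20}$$

Both $\|w_k\|$ and $\|\bar x_k\|$ tend to $\rho$. By Lemma 4, $w_k-T_kw_k\to0$ and $\bar x_k-w_k\to0$. Condition (Z) then gives $\limsup\langle g(0),\bar x_k\rangle\le0$, and so

$$\langle g(w_k)-\bar x_k,\bar x_k\rangle\le-(1-\eta)\rho^2+o(1).$$

Expand the square of $x_{k+1}=\bar x_k+\alpha_k(g(w_k)-\bar x_k)$ and use Lemma 8 with $u=0$. Since $\tau_{k+1}^2=o(\alpha_k)$, we obtain $\|x_{k+1}\|^2\le\|w_k\|^2-\alpha_k\pi_k+o(\alpha_k)$. Together with identity (14), this yields

$$D_k\le\theta_kD_{k-1}-\alpha_k\pi_k+2\tau_k\sqrt{d_k}+o(\alpha_k). \tag{21}$$

*Selection of intervals.* Suppose that $\limsup\pi_k>\varepsilon>0$. Starting from a large index, let

$$k_{l+1}=k_l+\lfloor\varepsilon/(9C\tau_{k_l})\rfloor.$$

Write $\alpha=\alpha_{k_l}$ and $\tau=\tau_{k_l}$. The length $k_{l+1}-k_l$ tends to infinity and is $o(k_l)$. Thus $\alpha_j/\alpha\to1$ and $\tau_j/\tau\to1$ uniformly on $[k_l,k_{l+1}]$. By (19),

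$$\pi_j\le(1+o(1))(\pi_i+\varepsilon/8),\qquad k_l\le i\le j\le k_{l+1}. \tag{22}$$

In particular, $\limsup_l\pi_{k_l}\ge7\varepsilon/8$. So the inequality $\pi_{k_{l+1}}\le\max\{\varepsilon/2,\pi_{k_l}/2\}$ cannot hold for all large $l$. There are therefore infinitely many $l$ with

$$\Pi:=\pi_{k_{l+1}}\ge\varepsilon/2,\qquad\pi_{k_l}\le2\Pi.$$

Consider such an $l$, sufficiently large. By (22), $\Pi/2\le\pi_j\le3\Pi$ on $[k_l,k_{l+1}]$. Let $J=\{k_l+2,\dots,k_{l+1}\}$. Summing (19), and then using (20) and $\alpha/\tau^2\to\infty$, we get

$$\sum_{j\in J}d_j\le4\Pi\alpha,\qquad\sum_{j\in J}(1-\theta_j)\le5\Pi\alpha/\tau^2. \tag{23}$$

The first bound shows that $\tau_j\sqrt{d_j}=o(\Pi\alpha)$ on $J$. Hence (21) gives

$$D_j\le\theta_jD_{j-1}-\Pi\alpha/3,\qquad j\in J. \tag{24}$$

*The contradiction.* By (7), $(D_{k_l+1})_+=O(\tau)$. By (24), $D_j$ becomes nonpositive after $1+O(\tau/\alpha)=o(1/\tau)$ steps and then stays nonpositive on $J$. Thus $D_{j-1}\le0$ for every $j$ in the second half $J'$ of $J$.

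Split $J'$, from left to right, into maximal intervals on which the sum of $1-\theta_j$ over all indices except the first is at most $1/2$. By (23), the number of intervals is at most

$$1+2\sum_{j\in J}(1-\theta_j)\le11\Pi\alpha/\tau^2.$$

Within an interval, every product of the $\theta_j$ over noninitial indices is at least $1/2$. So (24) gives $D_j\le-i\,\Pi\alpha/6$ at the $i$th index of the interval. An interval of length $n$ therefore contributes at most $-n^2\Pi\alpha/12$ to $\sum D_j$. By the Cauchy–Schwarz inequality,

$$\sum_{j\in J'}D_j\le-\frac{\Pi\alpha}{12}\cdot\frac{|J'|^2\tau^2}{11\Pi\alpha}=-\frac{(|J'|\tau)^2}{132}.$$

Here $|J'|\tau\to\varepsilon/(18C)>0$. But the left side telescopes and tends to zero, because $\|x_k\|\to\rho$. This contradiction proves that $\pi_k\to0$. $\square$

The last result shows that the hypotheses of [10] exclude this acceleration.

**Proposition 10.** *For every $p>1$, there are a problem (2) on $\mathbb R$ and a constant map $g$ with the following property. Whenever Algorithm 2 is run with $\sum\alpha_k=\infty$ and $\tau_k=o(\alpha_k)$, the error $F(\bar x_k)-\min F$ is not $O(k^{-p})$.*

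**Proof.** Choose $r>2$ with $p(1-1/r)>1$. Let $\phi_1=0$ (with any $L>0$), $\phi_2(x)=|x|^r$ and $g\equiv1$. By Theorem 9(i), $x_k$, $w_k$ and $\bar x_k$ tend to zero. Lemma 4 gives $|\bar x_k-w_k|\le3c_kr|w_k|^{r-1}$, so eventually $|w_k|\le2|\bar x_k|$.

If $|\bar x_k|^r=O(k^{-p})$, then $|\bar x_k-w_k|=O(k^{-p(1-1/r)})$, which is summable. But

$$x_{k+1}-x_k=(1+o(1))\alpha_k+(\bar x_k-w_k),$$

so $x_k\to+\infty$. This is a contradiction. $\square$

## 4. Applications

The statements in this section follow from Section 3. We report no numerical experiments.

### 4.1. Image Restoration

For model (1), take $\phi_1(x)=\|Bx-u\|_2^2$, $\phi_2=\varrho\|\cdot\|_1$ and $L=2\|B\|^2$. The experiments in [10] use the momentum (3), the contraction $g(x)=0.95x$, the weights $\alpha_k=1/(50k)$, and

$$\lambda_k=\frac{0.5k}{k+1},\qquad\sigma_k=\frac{0.99k}{k+1},\qquad\beta_k=\frac1{300k+1},\qquad c_k=\frac k{L(k+1)}. \tag{25}$$

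For this $g$, the point $a^*$ is the solution of least norm. Condition (4) requires $\tau_k=o(1/k)$, whereas Theorem 9(i) permits every $\tau_k=o(k^{-1/2})$.

To obtain acceleration, keep (3) and (25) and choose

$$\alpha_k=\frac{\log(k+1)}{50k^2},\qquad\tau_k=\frac{M\log^{1/4}(k+1)}k,\qquad\gamma_k=1-\alpha_k-\beta_k, \tag{26}$$

with any $M>0$. Theorem 9(ii) gives convergence to the same solution, and

$$F(\bar x_k)-\min F=o(k^{-2}\log k).$$

The theorem also applies to $g=\eta G$, where $G$ is any nonexpansive denoiser and $0<\eta<1$. The limit is then the solution determined by $a^*=P_\Omega(\eta Ga^*)$.

### 4.2. Data Classification

The classification model in [10] trains the output weights $\mathbf w$ of an extreme learning machine by minimizing $\frac12\|\mathbf{Hw}-\mathbf T\|_F^2+\varrho\|\mathbf w\|_1$. Here $\mathbf H$ is the hidden-layer matrix and $\mathbf T$ contains the labels. This is problem (2) with the Frobenius inner product and $L=\|\mathbf H\|^2$. With $g(\mathbf w)=0.95\mathbf w$ and the parameters (3), (25) and (26), the iterates converge to the minimizer of least Frobenius norm. The objective error at $\bar x_k$ is $o(k^{-2}\log k)$, with no rank assumption on $\mathbf H$.

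## 5. Conclusions

The inertial viscosity method of [10] converges strongly under (C1), (C2) and $\sum\alpha_k=\infty$, which are weaker than the original hypotheses. For weights $\alpha_1k^{-p}$ with $0<p\le1$ and momentum at most one, the safeguard can be enlarged from $o(\alpha_k)$ to $o(\sqrt{\alpha_k})$. Among nonincreasing safeguards this is exact when $\liminf\mu_k>1/3$, while no enlargement is possible when $\liminf\mu_k>1$.

For convex minimization, under the assumptions of Theorem 9(ii), the larger safeguard allows summable viscosity weights and gives the objective rate $o(\alpha_k)$ for every contraction. Those assumptions force $k^2\alpha_k\to\infty$, so the endpoint rate $O(k^{-2})$ is not covered.
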